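# On the Number of Steps of the Projective Rescaling Algorithm on a Fixed Polytope

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper takes up Problem 2 of Shub (1987). Fix a $k$-dimensional polytope in Karmarkar standard form with $n$ variables, and start at its center. Let $S_d(c,\varepsilon)$ and $S_s(c,\varepsilon)$ count the steps needed to come within $\varepsilon$ of an optimal point for the cost $c$. The first uses a fixed step $\gamma\le\sqrt2/2$, and the second uses exact line search on the potential function. Shub asked whether these functions are unbounded in $c$ for fixed small $\varepsilon$, naming the simplices of dimensions 2, 3 and 4. He also asked for their averages.

First we show that $S_d$ is unbounded on every nondegenerate polytope with $k\ge2$. For line search the answer depends on the dimension: $S_s$ is bounded on the triangle and unbounded on every simplex with $k\ge3$. The same dichotomy holds for almost every polytope, although there is an exceptional octagon.

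Next we ask how far line search improves Shub's rate of approach $1-\alpha\gamma$. On a nondegenerate polytope with a unique optimum, an orbit which does not terminate converges linearly and no faster. For fixed $k$ and $n\to\infty$, the slowest rate is

$$(1+o(1))\,n^{-1/(k-1)},$$

and for $k\ge3$ and large $n$, *every* nondegenerate polytope has an open set of costs with such a rate.

Finally we treat the averages as $\varepsilon\to0$, for simplices and almost every polytope. We find the leading term for $S_d$, and for $S_s$ when $k=2$. On the triangle the latter is $\log(1/\varepsilon)/\log(2+\sqrt3)$. For $S_s$ with $k\ge3$ we obtain bounds but not the exact constant. The bounds differ by an absolute factor on simplices, and by a factor $k-1+o(1)$ for fixed $k$ and large $n$.

The closest earlier work is that of Anstreicher (1991), who gave for each $n\ge3$ a problem on which line search takes $\Theta(\log(n/\varepsilon))$ steps; see also Ji and Ye (1994). His potential reduction of about 1.3 per step agrees with the constant $\log(2+\sqrt3)$ above. McDiarmid (1990) studied the worst single step, and Powell (1993) gave problems needing about $n/20$ steps. Those lower bounds are for specially constructed problems, whereas here the polytope is given and the cost varies. The asymptotics of the fixed step were studied further by Asic *et al.* (1990a,b). We prove what we need about that rate and claim no priority for it. Passing to a homogeneous iteration at the optimum is the method of Megiddo and Shub (1989) and Shub (1987). For steepest descent with line search, related analyses are in Akaike (1959) and Yu (2023).

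## 1. The Iteration Near an Optimal Face

Let $A$ be an $(m-1)\times n$ matrix of full rank with $Ae=0$, where $e=(1,\dots,1)^T$. Let $L$ be its null space, and put

$$P=\{x\in L\mid e^Tx=1,\ x\ge0\},\qquad k=\dim P=n-m\ge2.$$

The simplex is the case $m=1$. Orbits $x^0,x^1,\dots$ start at $x^0=e/n$ unless we say otherwise.

DEFINITION. $P$ is *nondegenerate* if each vertex has exactly $k$ zero coordinates. *Almost every* $P$ refers to the invariant measure on the Grassmannian $\mathcal G$ of $(k+1)$-dimensional subspaces containing $e$.

Almost every $P$ is nondegenerate, since a generic $L\in\mathcal G$ projects isomorphically onto any $k+1$ coordinates.

Costs $c$ range over the unit sphere of $L\cap e^\perp$; positive multiples give the same orbit. To obtain standard form we subtract the optimal value. The objective and the potential are then

$$\ell(x)=c^Tx-\Big(\min_{x'\in P}c^Tx'\Big)e^Tx,\qquad f(x)=n\log\ell(x)-\sum\log x_j.$$

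Let $D$ be the diagonal matrix of an interior point $x$, and let $P_{AD}$ be the orthogonal projection on the null space of $AD$. Put $\tau=P_{AD}D\nabla\ell$ and $\eta=\tau-(\ell/n)e$. These depend only on the restriction of $\ell$ to $L$, and

$$e^T\tau=\ell(x),\qquad \ell(D\tau)=\|\tau\|^2.$$

Both algorithms move along $-\xi_P$, where $\xi_P=D\tau-(x^T\tau)x$. Thus the next point is

$$x^+=Dz/x^Tz,\qquad z=e-\phi\tau,\qquad \phi>0.$$

For the fixed step, $z$ is proportional to $e-\gamma\eta/\|\eta\|$; that is, $1/\phi=\|\eta\|/\gamma+\ell/n$. We assume $0<\gamma\le\sqrt2/2$, as in Lemma 4 of Shub (1987).

For line search we use the parametrization of Bayer and Lagarias (1991). Put

$$\rho=\frac{\ell(Dz)}{\ell(x)}=1-\frac{\phi\|\tau\|^2}{\ell},\qquad \theta=\frac{1-\rho}{\rho},\qquad g=e-\frac{\ell\,\tau}{\|\tau\|^2}.$$

Then $z/\rho=e+\theta g$, and

$$f(x^+)-f(x)=-\sum\log(1+\theta g_j),\qquad e^Tg=\|g\|^2,\qquad \ell(Dg)=0.\tag{1}$$

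If $v$ is optimal, then $\tau^TD^{-1}v=\ell(v)=0$, so some $\tau_j\le0$. Hence $g\ne0$ and $\|\eta\|\ge\ell/n$.

If $g$ has a negative entry, the strictly convex function in (1) has a unique critical point $\theta>0$, which is analytic in $g$. This is the line search step. If $g\ge0$, the potential is unbounded below, and line search *terminates* at the optimal point $Dg/x^Tg$.

The fixed step lowers $f$ by at least $\delta=2\gamma+\log(1-\gamma)>0$, by Karmarkar's (1984) argument. Indeed, passing to $D(e-\gamma\eta/\|\eta\|)$ lowers $n\log\ell$ by at least $n\gamma\|\eta\|/\ell\ge\gamma$ and raises the barrier by at most $-\gamma-\log(1-\gamma)$. Line search does at least as well. Since $f\ge n\log(n\ell)$ on $P$, with equality at $x^0$, both algorithms satisfy

$$f(x^{q+1})\le f(x^q)-\delta,\qquad \ell(x^q)\le\ell(x^0)\exp(-q\delta/n).\tag{2}$$

Now let $P$ be nondegenerate. In the nonbasic variables at an optimal vertex,

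$$\ell=\sum_{j\in N}\tilde c_jx_j,\qquad \tilde c_j>0,\qquad h=|N|\le k.$$

The optimal face is $\{x_N=0\}$ and has codimension $h$. Let $p$ be the probability vector with entries $p_j=\tilde c_jx_j/\ell$, $j\in N$. The estimates below are for $\ell\to0$ and are locally uniform in $\tilde c>0$.

LEMMA 1. *We have $\tau_j=\ell p_j(1+O(\ell^2))$ for $j\in N$, and $\tau_j=O(\ell^2)$ for $j\notin N$. For either algorithm, $x^Tz$ and the $z_j$ with $j\notin N$ are $1+O(\ell)$. A nonterminating line search step satisfies*

$$\sum_{j\in N}p_j^2/p_j^+=n\|p\|^2+O(\ell).\tag{3}$$

*Proof.* Extend $\tilde c$ by zeros. Then $\tau=D(\tilde c-A^T\pi)$, where $\pi=(AD^2A^T)^{-1}AD^2\tilde c$. By nondegeneracy, the columns of $A$ in the support of any point of $P$ have rank $m-1$. So the inverse is bounded on $P$, and $\pi=O(\ell^2)$. This gives the first assertion. The second follows because $z\ge0$ forces $\phi=O(1/\ell)$.

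The line search equation is $\sum\tau_j/z_j=n\|\tau\|^2/(\rho\ell)$. Multiply it by $\rho/\ell$ and use $p_j^+=p_jz_j/\rho$ to obtain (3). Q.E.D.

For a positive probability vector $p\ne e/h$, let $G(p)=p^+$ be the line search step with $\tau=(p,0)$ and $\ell=1$. It is given by the unique $\phi\in(0,1/\max p_j)$ for which

$$z_j=1-\phi p_j,\qquad \rho=\sum p_jz_j,\qquad p_j^+=\frac{p_jz_j}{\rho},\qquad \sum\frac{p_j^2}{p_j^+}=n\|p\|^2.\tag{4}$$

The last equation gives $\min p_j^+\le1/n<1/h$. So $G$ can be iterated forever, and its image avoids a neighborhood of the central direction $e/h$, where Shub's analysis takes place.

On a simplex, $p$ evolves exactly by $G$. In general $\tau/\ell=(p,0)+O(\ell)$, so for $p$ in a compact subset of the domain of $G$,

$$p^+=G(p)+O(\ell),\qquad \ell^+/\ell=\rho(p)+O(\ell).\tag{5}$$

LEMMA 2. *Suppose line search does not terminate. Then $h\ge2$, the set $\Lambda$ of limit points of $p^q$ satisfies $G(\Lambda)=\Lambda$, and*

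$$1/(hn)\le\min_jp_j\le1/n\qquad\text{on }\Lambda.$$

*Proof.* If $h=1$, then $g_N=0$ by (1), and the other entries of $g$ tend to 1. The algorithm would then terminate.

By (3), $\min p_j^+\le1/n+O(\ell)$. If $p_j^+\le p_j$, then $g_j\le0$, so $p_j\ge\|p\|^2(1-O(\ell^2))$. In that case (3) gives

$$p_j^+\ge\|p\|^2/n-O(\ell)\ge1/(hn)-O(\ell).$$

Thus $p^q$ eventually stays in a compact subset of the domain of $G$, and (5) gives $G(\Lambda)=\Lambda$.

Choose $p\in\Lambda$ and $j$ so that $G(p)_j$ is the smallest coordinate occurring on $\Lambda$. Then $G(p)_j\le p_j$, and the same estimate without error terms gives $G(p)_j\ge1/(hn)$. Q.E.D.

## 2. The Number of Steps as a Function of the Cost

A lower bound for line search requires orbits which do not terminate.

PROPOSITION 1. *On every simplex and on almost every $P$, the following holds. For each face of codimension $h\ge2$ and almost every $\tilde c>0$ defining that face, line search does not terminate.*

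*Proof.* On a simplex, termination occurs only if $p^0=e/h$. So assume $m\ge2$. It suffices to treat $N=\{1,\dots,h\}$.

Let $\mathcal M$ be the manifold of pairs $(L,x)$, where $L$ is any $(k+1)$-dimensional subspace and $x\in L$ lies in the open unit simplex $\Delta$. The map $(L,x)\mapsto(D^{-1}L,x)$ identifies $\mathcal M$ with $\mathcal G\times\Delta$. Use the objective $\ell=x_1+\dots+x_h$, whether or not its minimum is zero, and put

$$\Omega^\pm=\{\pm(\tau_1-\tau_2)>0\}.$$

On these sets $g_1\ne g_2$ and $\sum_Nx_jg_j=0$, so $g$ has a negative entry. Therefore (1) defines an analytic map $Y(L,x)=(L,x^+)$ on each of them.

(a) *The sets $\Omega^\pm$ are nonempty and connected.* Fix $x$, and let $b$ be the projection of $(x_N,0)$ on $e^\perp$. Then $\eta$ is the projection of $b$ on $T=D^{-1}L\cap e^\perp$. Since $1\le\dim T\le n-2$, the map $T\mapsto\eta$ takes the compact space $\mathcal G$ onto the sphere in $e^\perp$ with diameter $[0,b]$. Its fibers $\{T\mid \eta\in T,\ T\perp b-\eta\}$ are Grassmannians, hence connected.

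The sphere passes through 0, and $b$ is not parallel to $(1,-1,0,\dots,0)$. So the hyperplane $\eta_1=\eta_2$ cuts it into two nonempty caps, whose preimages are connected. Thus the open sets $\Omega^\pm$ have nonempty connected slices over every $x\in\Delta$, which proves (a).

(b) *The image of $G$ has interior.* Given $p^+$ and $0<\sigma\le1/8$, solve $a_j(1-a_j)=\sigma p_j^+$, taking the larger root for $j=1$ and the smaller for $j>1$. Put

$$J(\sigma)=\frac{\sum a_j^2/p_j^+}{\sum a_j^2}.$$

If $J(\sigma)=n$, then $G(a/e^Ta)=p^+$ by (4). Take $p_1^+=1/n$ and all other $p_j^+>1/n$. Then $J(1/8)<n$, and this persists nearby. Also $J(\sigma)\to1/p_1^+$ as $\sigma\to0$. So every nearby $p^+$ with $p_1^+<1/n$ is in the image.

(c) *Preimages of null sets under $Y$ are null.* By (b) and Sard's theorem, $G$ has a nonempty open set of regular points. By symmetry there are such points with $p_1>p_2$ and with $p_1<p_2$.

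Take $L=\mathbb R^h\times L''$ with $e\in L''$. Then $\tau=(x_N,0)$. In the chart $\sum_{j>h}x_j=1$, the step is $(\ell,p,x'')\mapsto(\rho(p)\ell,G(p),x'')$. Hence the Jacobian of $Y$ is nonzero somewhere in each of $\Omega^\pm$. By (a) and analyticity it is nonzero almost everywhere, which proves (c).

The proper analytic subset $\{\tau_1=\tau_2\}$ is null, so almost no orbit in $\mathcal M$ meets it. The orbit of $(L,x)$ is a rescaling of the orbit from the center of $D^{-1}L$ with $\tilde c=x_N$. Fubini's theorem finishes the proof. Q.E.D.

THEOREM 1. (i) *On every nondegenerate $P$ with $k\ge2$, $S_d(\cdot,\varepsilon)$ is unbounded for all sufficiently small $\varepsilon$.*

(ii) *On every simplex with $k\ge3$, and on almost every $P$ with $k\ge3$, $S_s(\cdot,\varepsilon)$ is unbounded for all sufficiently small $\varepsilon$.*

(iii) *On the triangle, and on almost every $P$ with $k=2$, there is $K=K(P)$ such that $S_s(c,\varepsilon)\le K(1+\log(1/\varepsilon))$ for all $c$ and all $0<\varepsilon<1$.*

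*Proof.* For (i) and (ii), choose a cost $c^*$ whose optimal face is an edge and whose orbit does not terminate. The fixed step never terminates. For line search use Proposition 1 with $h=k-1\ge2$.

By Lemma 1, $x_j^{q+1}/x_j^q=1+O(\ell(x^q))$ for $j\notin N$. The errors are summable by (2), so these coordinates stay away from zero. One of them vanishes at an endpoint $v$ of the edge. Hence $\varepsilon_0=\inf_q\|x^q-v\|>0$.

Now let $c\to c^*$ through costs with unique optimum $v$. Each fixed iterate is continuous in $c$ at $c^*$. So the number of steps tends to infinity for every $\varepsilon<\varepsilon_0$.

For (iii), consider the objective $\ell=x_i$ of an edge. By Lemma 2 it terminates, say in the step from $x^t$. We claim that, on the triangle and on almost every polygon,

$$g_l(x^t)>0\qquad\text{for all }l\ne i.\tag{6}$$

On the triangle $t=0$ and these entries equal 1.

For the general case, fix a nondegenerate $L$ and vary the starting point. The nonterminating step has finite fibers. Indeed, a preimage $x$ of $x'$ lies on the tangent line to the level curve of $f$ at $x'$, and $\xi_P(x)$ is parallel to that line. This is a rational equation on the line. It fails at $x'$, because $-\xi_P(x')$ is a strict descent direction.

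By the constant rank theorem, the analytic Jacobian of the step vanishes on no open set. So preimages of null sets are null. Each set $\{g_l=0\}$, $l\ne i$, is null, since $g_l$ is analytic and tends to 1 at the edge. Thus (6) holds from almost every start, and therefore almost everywhere on $\mathcal M\cong\mathcal G\times\Delta$ where $x_i=0$ is an edge. Its truth depends only on the factor $\mathcal G$. The claim follows.

Up to scale, the objectives near $x_i$ are $\ell=x_i+sx_j$, where $s>0$ is small and $x_i=x_j=0$ defines an endpoint $v$. By continuity and (1), there are $a,b>0$ independent of $s$ such that, at the $t$-th iterate,

$$g_l\ge a\quad(l\ne i),\qquad -bs\le g_i=-sx_jg_j/x_i<0.$$

Comparing with $\theta=1/(2bs)$ in (1) gives $f(x^{t+1})\le(n-1)\log s+K_1$. On the other hand $f\ge(n-1)\log\ell$, because $x_i\le\ell$ and all coordinates are at most 1. So by (2), after $q$ further steps,

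$$x_i+x_j\le\ell/s\le K_2\exp(-q\delta/(n-1)),$$

with $K_2$ independent of $s$. Since $\|x-v\|=O(x_i+x_j)$, the required bound holds near each edge cost. Near a cost with a unique optimum it follows directly from (2). The circle of costs is compact, so (iii) follows. Q.E.D.

*Remark.* "Almost every" cannot be dropped from (iii). Let $a_1,\dots,a_8$ be the vectors $a_1=(1,0)$, $a_2=(1,1/3)$ and their rotations by multiples of a right angle. Put $x_j=(1-a_j^Tu)/8$ for $u\in\mathbb R^2$. This map is a similarity. It defines a nondegenerate octagon with an edge from $v'=(1,0)$ to $v=(1,-2/3)$.

For small $s>0$, the cost $-u_1+su_2$ has optimum $v$. The first search line is $u=(1-st)(1,-s)$. As $s\to0$, the potential on it converges locally uniformly, up to additive constants, to

$$8\log(t+2/3)-\log t-\log(t+1/3).$$

The minimizer is the positive root of $6t^2+t=2/9$. Hence $x^1\to v'$, and $\tilde c_1x_1/\ell\to\beta=t/(t+2/3)\ne1/7$.

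As $x\to v'$, $P_{AD}$ tends to the projection on $\mathbb R^2\times\mathbb Re$. Therefore

$$\tau/\ell\to\big(\beta,\,0,\,\tfrac{1-\beta}6,\dots,\tfrac{1-\beta}6\big).$$

This is (4) with $n=8$ and $h=7$, at a noncentral point. So $z$ has a positive limit, $x^2\to v'$, and the new limit of $\tau/\ell$ has the same form and is given by $G$. By induction $x^q\to v'$ for every $q\ge1$. Thus $S_s$ is unbounded for small $\varepsilon$.

## 3. The Asymptotics of the Line Search Algorithm

Let $R_-(c)$ and $R_+(c)$ be the lower and upper limits of $\ell(x^q)^{1/q}$ under line search. When the optimum $v$ is unique, one may replace $\ell(x^q)$ by $\|x^q-v\|$.

THEOREM 2. *Let $P$ be nondegenerate. Suppose the optimum is unique and line search does not terminate.*

(i) *We have* $\ \max\{1/(2kn),\ \exp(-6m-2)\}\le R_-\le R_+\le1/2$.

(ii) *If $k=2$, then $R_-=R_+=R_{n,2}$, where*

$$R_{n,2}=\frac{2}{n+1+\sqrt{(n-1)^2+8}}.$$

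(iii) *For fixed $k$ and $n\to\infty$, $R_+\le(1+o(1))\,n^{-1/(k-1)}$, uniformly in $P$ and $c$.*

*Proof.* Here $h=k$. Pass to weak limits of the empirical measures of $p^q$. By (5) and Lemma 2, each limit point $R$ of $\ell(x^q)^{1/q}$ satisfies $\log R=\langle\log\rho\rangle$, where the brackets denote integration against a $G$-invariant probability measure on $\Lambda$. Invariance gives

$$\langle\log z_j\rangle=\log R\qquad(1\le j\le k).\tag{7}$$

In pointwise estimates we number the coordinates so that $p_1$ is largest. Append $m$ entries $z_j=1$. Then (4) gives

$$\sum_{j=1}^n\frac{\rho}{z_j}=n,\qquad \sum_{j=1}^n(1-z_j)(z_j-\rho)=0.\tag{8}$$

Together these imply

$$\sum_{j=1}^n\frac{(z_j-\rho)^2(z_j+\rho-1)}{z_j}=0.$$

The appended terms are positive, so some other term is negative. As $z_1$ is the smallest entry and $z_1\le\rho$, we obtain

$$z_1<1-\rho,\qquad z_1<1/2.\tag{9}$$

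(i) By (9), $\rho\max p_j^+\le1/(4\phi)<p_1/2$. Integrating logarithms gives $R\le1/2$.

Next let $t=\min p_j$, which lies in $[1/(kn),1/n]$. Since $\phi<k$, concavity gives

$$\rho\ge t(1-kt)\ge\min\Big\{\frac{n-1}{kn^2},\frac m{n^2}\Big\}\ge\frac1{2kn}.$$

For the other lower bound put $X_j=\rho/z_j=p_j/p_j^+$ for $j\le k$, and

$$\psi(t)=t-1-\log t,\qquad \Psi=\sum\psi(X_j).$$

By (8), $\sum(X_j-1)=m(1-\rho)$. So (7) gives $\langle\Psi\rangle\le m$. For $t>0$,

$$\log(1+(t^{\pm1}-1)^2)\le4\psi(t),\qquad \log(1+t)\le1+\psi(t).$$

The first inequality follows by comparing derivatives on either side of $t=1$. The second says that $t(1+t)\le\exp t$.

Write $g=e-p/\|p\|^2\in\mathbb R^k$. Since $1/X_j-1=\theta g_j$, the first inequality gives

$$\|X-e\|\le\exp(2\Psi),\qquad \theta\|g\|\le\exp(2\Psi).$$

Because $\sum(X_j-1)p_j^+=0$, we have

$$m(1-\rho)=\sum(X_j-1)g_j^+\le\exp(2\Psi+2\Psi^+)/\theta^+,$$

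where $+$ denotes evaluation at $G(p)$. Integrating logarithms yields

$$-\log R\le4m-2\langle\log(1-\rho)\rangle.$$

By (9), $-\log(1-\rho)\le\log(1+X_1)\le1+\Psi$. Hence $-\log R\le6m+2$.

(ii) Put $t=\log(p_1/p_2)>0$. The last equation of (4) becomes

$$\cosh\log(z_1/z_2)=(n-1)\cosh t.$$

So the two coordinates change order, and the new value of $t$ is

$$H(t)=\operatorname{arccosh}((n-1)\cosh t)-t.$$

We have $-1<H'<0$ for $t>0$. The values of $t$ on $\Lambda$ form a compact set which $H$ maps onto itself, so there is only one. It satisfies $\cosh2t=(n-1)\cosh t$.

There $p_1z_1=\rho p_2$ and $p_2z_2=\rho p_1$. Eliminating $\phi$ gives $\rho=1/(1+2\cosh t)=R_{n,2}$.

(iii) Put $a_j=1-z_j$. By (8), $\sum a_j/z_j=n\theta$, so $a_1/z_1\ge n\theta/k$. By (9), $a_1/z_1>1/\theta$. Multiplying these gives $z_1\le\sqrt{k/n}$.

Since $1-\rho=\sum a_j^2/\sum a_j$,

$$\frac n\rho\prod z_j=\frac{\big(\sum a_j\big)\sum_ja_j\prod_{i\ne j}z_i}{\sum a_j^2}\le\frac{1+k^2z_1}{(1-z_1)^2}=1+o(1).$$

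For the term $j=1$ we used $(1+\sum_{i>1}a_i)\prod_{i>1}(1-a_i)\le1$. Every other term contains the factor $z_1$. Now (7) gives $nR^{k-1}\le1+o(1)$. Q.E.D.

The bound in (iii) is sharp on each polytope separately.

THEOREM 3. *Fix $k\ge3$. For $n\ge n_0(k)$ there are numbers*

$$R_{n,k}=(1+o(1))\,n^{-1/(k-1)}$$

*with the following property. Every nondegenerate $P$ of dimension $k$ with $n$ variables has a nonempty open set of costs for which the optimum is unique, line search from the center does not terminate, and $R_-=R_+=R_{n,k}$.*

The proof has two parts. We find an attracting cycle of $G$ on which the $p_j$ are nearly in geometric progression, and on which each step turns the largest into the smallest. Then we reach its basin from the center in one step.

Put $r=n^{-1/(k-1)}$ and treat it as a small real parameter. Represent $p$ by its multiple $y$ with

$$y_1=1,\qquad y_{j+1}=r\exp(u_j)\,y_j\qquad(1\le j\le k-1).$$

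Let $W_r$ be $G$ followed by the cyclic shift which moves the first coordinate to the end, expressed in the variables $u$.

PROPOSITION 2. *For small $r>0$, $W_r$ has a fixed point $u^*=O(r)$, at which $\rho=r(1+O(r))$. In a suitable norm it is a contraction of a ball $B$ about $u^*$. It maps the segment*

$$I=\{(u_1,0,\dots,0)\mid |u_1|\le\log2k\}$$

*into the interior of $B$.*

*Proof.* Write $z_1=r^k\zeta$, so that $z_j=1-(1-r^k\zeta)y_j$. Equation (4) says $(\sum y_jz_j)(\sum y_j/z_j)=n\sum y_j^2$, or

$$\Big(r^{-1}\sum y_jz_j\Big)\Big(\frac1\zeta+r^k\sum_{j>1}\frac{y_j}{z_j}\Big)=\sum y_j^2.$$

This is analytic at $r=0$, where it reads $\exp(u_1)/\zeta=1$. So $\zeta$ is analytic in $(u,r)$ for bounded $u$ and small $r$, and

$$z_1=r^{k-1}y_2z_2\,\big(1+r\exp(u_2)+O(r^2)\big).$$

The shifted image is $(y_2z_2,\dots,y_kz_k,z_1)$. Up to analytic terms divisible by $r^2$, the map $W_r$ is therefore

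$$u_1^+=u_2+r\exp(u_1),\qquad u_j^+=u_{j+1}\ \ (2\le j\le k-2),\qquad \sum_{j=1}^{k-1}u_j^+=r\exp(u_2).$$

The map $W_0$ is linear, with characteristic polynomial $\lambda Q(\lambda)$, where $Q=1+\lambda+\dots+\lambda^{k-2}$. The roots are simple and different from 1. So there is a fixed point $u^*=O(r)$, and there $\rho=\sum y_jz_j/\sum y_j=r(1+O(r))$.

The characteristic polynomial of $W_r'(u^*)$ is

$$\lambda\big[Q(\lambda)-r\big(1+Q(\lambda)-\lambda^{k-2}\big)\big]+O(r^2).$$

One eigenvalue is $O(r)$. If $\omega$ is a root of $Q$, then $\omega^{k-1}=1$ and $Q'(\omega)=(k-1)/(\omega(\omega-1))$. The eigenvalue near $\omega$ is thus

$$\omega\Big(1-\frac{|1-\omega|^2}{k-1}\,r\Big)+O(r^2).$$

So all eigenvalues have modulus at most $1-2\beta r$, for some $\beta=\beta(k)>0$.

Use the norm given by an eigenbasis. It is uniformly equivalent to the Euclidean norm as $r\to0$, because the roots at $r=0$ are simple. Since $W_0$ is linear, the second derivatives of $W_r$ are $O(r)$. Hence $\|W_r'\|\le1-\beta r$ on a ball $B$ about $u^*$ whose radius is *independent of $r$*. Finally $W_0(I)=\{0\}$, so $W_r(I)$ is within $O(r)$ of $u^*$. Q.E.D.

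*Proof of Theorem 3.* Let $R_{n,k}$ be the value of $\rho$ at $u^*$. Let $v$ be a vertex farthest from $x^0$, and put $c^*=x^0-v$. For $x\in P$, the inequality $\|x-x^0\|\le\|v-x^0\|$ gives

$$c^{*T}(x-v)\ge\|x-v\|^2/2.$$

So $v$ is the unique optimum for $c^*$. Let $w_1,\dots,w_k>0$ be its reduced costs, normalized to have sum 1 and numbered so that $w_k\ge1/k$.

On $I$ we have $p_k=(1+O(r))\exp(u_1)/n$, and $1/p_j=O(rn)$ for $j<k$. Thus

$$\sum w_j/p_j=n\big(w_k\exp(-u_1)+O(r)\big),$$

with constants depending only on $k$. For $n\ge n_0(k)$ this exceeds $n$ at one end of $I$ and is less than $n$ at the other. Choose $\bar p\in I$ where it equals $n$, and put $b_j=\bar p_j/w_j$. Then

$$\sum w_jb_j=1,\qquad \sum1/b_j=n.$$

For small $s>0$, let $v_s\in P$ have nonbasic coordinates $sb_j/n$, and take the cost $c_s=x^0-v_s$. At the center, $\xi_P$ is a positive multiple of the cost. So the first search line is $x^0-(1+st)c_s$, and on it the nonbasic coordinates are $(s/n)(b_j-t+stb_j)$.

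As $s\to0$, the potential converges uniformly near $t=0$, up to additive constants, to

$$n\log(1-t)-\sum\log(b_j-t).$$

At $t=0$ its first derivative vanishes, and its second is $\sum b_j^{-2}-n\ge n^2/k-n>0$. So the true potential has a local minimum at a point $t_s\to0$. By uniqueness of the critical point, this is the line search step. Hence $\ell(x^1)\to0$ and $p^1\to\bar p$.

Fix a sufficiently small $s$, and let $c$ range over a small neighborhood of $c_s$. By (5) and Proposition 2, the shifted $p^2$ lies in $B$. Inductively the shifted $p^q$ stay in $B$, the values $\ell(x^q)$ decrease geometrically, and

$$\|u^{q+1}-u^*\|\le(1-\beta r)\|u^q-u^*\|+O(\ell(x^q)).$$

Therefore $u^q\to u^*$ and $\ell(x^{q+1})/\ell(x^q)\to R_{n,k}$. Q.E.D.

## 4. The Averages

Let $\bar S_d(\varepsilon)$ and $\bar S_s(\varepsilon)$ be the averages over the sphere of costs. Put

$$\alpha=\frac1{\sqrt{km/n}+\gamma k/n},$$

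which is the upper bound for $\alpha$ in Theorem 2 of Shub (1987).

THEOREM 4. *Both averages are finite on every nondegenerate $P$. As $\varepsilon\to0$:*

(i) *On every nondegenerate $P$, $\ \bar S_d\sim\log\varepsilon/\log(1-\alpha\gamma)$.*

(ii) *On the triangle and on almost every $P$ with $k=2$, $\ \bar S_s\sim\log\varepsilon/\log R_{n,2}$.*

(iii) *On every simplex and on almost every $P$, each limit point $\kappa$ of $\bar S_s/\log(1/\varepsilon)$ satisfies*

$$\max\Big\{\frac1{\log(2kn)},\frac1{6m+2}\Big\}\le\kappa\le\frac1{\log2}.$$

*In particular $1/8\le\kappa\le1/\log2$ on all simplices with $k\ge2$. For fixed $k$ and $n\to\infty$, also $\kappa\le(k-1+o(1))/\log n$.*

*Proof.* Almost every cost has a unique optimum $v$, and then $\|x-v\|\le K\ell(x)/\min\tilde c_j$. By (2), both step counts are at most

$$K'\big(1+\log(1/\varepsilon)+\max_j|\log\tilde c_j|\big).$$

At each of the finitely many vertices, the $\tilde c_j$ are nonzero linear functions of $c$. Their logarithms are therefore integrable on the sphere. So the averages are finite, and $S/\log(1/\varepsilon)$ has an integrable majorant for $\varepsilon<1/2$.

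For a nonterminating orbit, the limit points of $S_s/\log(1/\varepsilon)$ lie between $1/\log(1/R_-)$ and $1/\log(1/R_+)$. Parts (ii) and (iii) now follow from Proposition 1, Theorem 2, and Fatou's lemma in both directions.

For (i) it remains to find the rate of the fixed step. First take $\tau=(p,0)$ and $\ell=1$, and let $p_i>p_j$. The vector $\eta$ has entries $p_i-1/n$, $p_j-1/n$ and $-1/n$. Pairing these with $(1,1/\sqrt2,-1/\sqrt2)$ gives

$$\frac1\phi\ge\sqrt2\,\|\eta\|+\frac1n\ge p_i+\frac{p_j}{\sqrt2}>\frac{p_i^2+p_ip_j+p_j^2}{p_i+p_j}.$$

Thus $p_i^2z_i>p_j^2z_j$, and so

$$p_j/p_i<p_i^+/p_j^+<p_i/p_j.$$

Hence the limiting step strictly decreases $V=\log(\max p_j/\min p_j)$ unless $V=0$.

For the true step, $z_j\ge1-\gamma$, so by Lemma 1 the new value of $V$ differs from that of the limiting step by $O(\ell)$. These errors are summable. Therefore $V(p^q)$ converges to a finite limit. The limit set of $p^q$ is compact, is invariant under the limiting step, and has $V$ constant on it. It follows that $p^q\to e/k$.

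At that point $\|\eta\|^2=m/(kn)$ and $\rho=1-\phi/k=1-\alpha\gamma$. Dominated convergence gives (i). Q.E.D.

## 5. Problems

*Problem 1.* For fixed $k\ge3$ and large $n$, is almost every orbit of $G$ attracted to the cycle of Proposition 2, up to a permutation of coordinates? This would suggest that $1/\log(1/R_{n,k})$ is the exact constant in Theorem 4(iii). The constant for the tetrahedron also remains undetermined.

*Problem 2.* Does Theorem 1(ii) hold for every nondegenerate polytope? Which polygons, like the octagon of Section 2, are exceptions to Theorem 1(iii)?

## References

AKAIKE, H. (1959), On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* **11**, 1–16.

ANSTREICHER, K. M. (1991), On the performance of Karmarkar's algorithm over a sequence of iterations, *SIAM J. Optim.* **1**, 22–29.

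ASIC, M. D., KOVACEVIC-VUJCIC, V. V., AND RADOSAVLJEVIC-NIKOLIC, M. D. (1990a), Asymptotic behaviour of Karmarkar's method for linear programming, *Math. Programming* **46**, 173–190.

ASIC, M. D., KOVACEVIC-VUJCIC, V. V., AND RADOSAVLJEVIC-NIKOLIC, M. D. (1990b), A note on limiting behaviour of the projective and the affine rescaling algorithms, *in* "Mathematical Developments Arising from Linear Programming," Contemp. Math. **114**, Amer. Math. Soc., Providence, RI.

BAYER, D. A., AND LAGARIAS, J. C. (1991), Karmarkar's linear programming algorithm and Newton's method, *Math. Programming* **50**, 291–330.

JI, J., AND YE, Y. (1994), A complexity analysis for interior-point algorithms based on Karmarkar's potential function, *SIAM J. Optim.* **4**, 512–520.

KARMARKAR, N. (1984), A new polynomial-time algorithm for linear programming, *Combinatorica* **4**, 373–395.

MCDIARMID, C. (1990), On the improvement per iteration in Karmarkar's algorithm for linear programming, *Math. Programming* **46**, 299–320.

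MEGIDDO, N., AND SHUB, M. (1989), Boundary behavior of interior point algorithms in linear programming, *Math. Oper. Res.* **14**, 97–146.

POWELL, M. J. D. (1993), On the number of iterations of Karmarkar's algorithm for linear programming, *Math. Programming* **62**, 153–197.

SHUB, M. (1987), On the asymptotic behavior of the projective rescaling algorithm for linear programming, *J. Complexity* **3**, 258–269.

YU, T. (2023), The essential best and average rate of convergence of the exact line search gradient descent method, arXiv:2305.09140.
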